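# Ignoring the polls: flip-flopping with frequent re-positioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two office-seeking candidates revise their platforms over many rounds, observe each other, and face voters who penalize rapid changes of position. Suppose there is one issue, the inherited platforms differ, moving has no organizational cost, and there are enough rounds. Then both candidates move at constant speed toward the initially indifferent voter, whatever the polls say. This is the unique equilibrium outcome under any public or private polling that never rules out a close race.

When initial platforms are chosen, responsiveness depends sharply on the organizational cost. With zero cost, quadratic preferences and independent symmetric public shocks, candidates track opinion as the median voter would wish. With any small positive one-time cost and polls bounded away from certainty, equilibrium policy converges to the prior median as the rounds multiply.

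With several issues, quadratic preferences, public polls, a smooth electorate and no organizational cost, any two distinct inherited platforms lead to a unique, pure equilibrium outcome once there are enough rounds.

## 1 Introduction

A campaign delivers a stream of polls, and each one gives the candidates a reason to reconsider where they stand. Fournier, Grillo and Tsodikovich (2023), henceforth FGT, model this choice when voters dislike flip-flops. Their candidates see one poll and have one chance to react. Those who react move toward the revealed median voter. When adjustment is costly enough, its prospect drives the initial platforms apart.

In a real campaign, however, a flip-flop can be answered. This paper asks whether electoral competition still turns information about voters into policy when every move but the last can be met by a countermove. Under broad conditions it does not.

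**Model.** I divide the campaign of FGT into $n$ rounds and keep its total length fixed. Voters care about a candidate's final position and penalize the speed at which he has moved. A candidate who ever moves also pays a one-time organizational cost $\phi$. On a single issue, the main results allow general convex preferences and arbitrary polls, public or private.

**Results.** First, let the candidates inherit distinct platforms, and let $\phi=0$. Beyond an explicit number of rounds, each candidate can keep every voter who initially preferred him, whatever his opponent does. If polls never rule out a close race, all Nash equilibria then generate the same deterministic paths (Proposition 1). With quadratic preferences, I find exactly how many rounds this guarantee requires (Proposition 2).

Second, let the candidates choose their initial platforms. With $\phi=0$, quadratic preferences and independent symmetric public shocks, they start together and follow the polls in the way that is best for the median voter (Proposition 3). A small positive cost reverses this, provided polls are not nearly conclusive. As $n$ grows, the probability of any flip-flop vanishes and both platforms approach the prior median. This holds in every equilibrium, and in every approximate equilibrium with vanishing error (Proposition 4). Under the perfectly revealing poll of FGT, it holds in every subgame-perfect equilibrium (Proposition 5).

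**Contribution.** One might expect frequent and cheap opportunities to adjust to make candidates more responsive. The results show that they can remove responsiveness altogether. They also separate the predictions of FGT. Moderation from distinct inherited platforms survives at zero organizational cost, and no longer depends on news. Substantial ex-ante divergence relies on there being few rounds.

**Extension.** With several issues, static Downsian competition typically has no pure equilibrium (Plott, 1967). Proposition 6 assumes quadratic preferences, public polls, a smooth electorate and $\phi=0$. Starting from any two distinct inherited platforms, a campaign with enough rounds has a unique equilibrium outcome, and it is pure. Polls can move the candidates only in the directions on which they already agree.

**Literature.** Electoral penalties for inconsistency go back at least to Bernhardt and Ingberman (1985). Differentiation as a way to avoid later costs appears in Eyster and Kittsteiner (2007), Ashworth and Bueno de Mesquita (2009) and FGT.

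The closest ideas come from static models of differentiated candidates. In Krasa and Polborn (2010, 2014), candidates with different fixed abilities or ideologies cater to cutoff voters, and platforms can be independent of the distribution of voters. That logic is theirs. Xefteris (2017) obtains a unique pure equilibrium with many issues when candidates differ sufficiently on immutable dimensions. Here nothing is immutable, and a candidate is free to merge with his rival or jump over him. What must be shown is that an arbitrarily small initial difference can be defended against such moves.

Bernhardt, Duggan and Squintani (2007) study private polls with a single choice of platform. Kamada and Sugaya (2020) study the timing of announcements under random revision opportunities. Gersbach, Jackson, Muller and Tejada (2020) study costs of policy change across successive elections.

Protecting a lead by copying is a familiar tactic (Dixit and Nalebuff, 1991), and Lemma 4 is a weighted version of the telescoping argument in Duersch, Oechssler and Schipper (2014). Large effects of small frictions recall Diamond (1971) and Lipman and Wang (2000).

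**Outline.** Section 2 sets up the game, Section 3 treats a single issue, and Section 4 treats several. Proofs are in the appendix.

## 2 The Model

Policies and ideal points lie in $[0,1]$. The median voter $m$ has a continuous distribution function $F$ with a unique median $\mu$. Candidate $i\in\{1,2\}$ follows a path $\mathbf x_i=(x_i^0,\dots,x_i^n)$, where $x_i=x_i^0$ is his ex-ante platform. Voter $t$ evaluates a path by

$$u_t(\mathbf x)=-\ell(|t-x^n|)-\Gamma(\mathbf x),\qquad \Gamma(\mathbf x)=\frac1n\sum_{k=1}^n\gamma\big(n|x^k-x^{k-1}|\big).$$

Each round lasts $1/n$, so $\gamma$ penalizes speed. The functions $\ell,\gamma:[0,\infty)\to[0,\infty)$ are $C^1$ and strictly convex, with value and derivative $0$ at $0$. I also assume $\gamma(s)/s\to\infty$, so that

$$K=\max_{s\ge0}\{\ell'(1)s-\gamma(s)\}$$

is finite. By Jensen's inequality,

$$\Gamma(\mathbf x)\ge\gamma(|x^n-x^0|),\quad\text{with equality exactly at constant velocity.}\tag{1}$$

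Extra rounds therefore do not make a given change of position any cheaper. The *quadratic case* is $\ell(s)=s^2$ and $\gamma(s)=as^2$, with $a>0$.

The game unfolds in three steps.

1. **First stage.** The candidates simultaneously choose $x_1$ and $x_2$, before any poll.
2. **Campaign.** In each round $k=1,\dots,n$, each candidate receives a poll. They then choose $x_1^k$ and $x_2^k$ simultaneously, and both choices are observed.
3. **Vote.** The candidate preferred by $m$ wins, and a fair coin settles indifference.

Payoffs are

$$g_i=\mathbb P(i\text{ wins})-\phi\,\mathbb P(i\text{ moves}),\qquad 0\le\phi<\tfrac12,$$

where "$i$ moves" means that his path is not constant.

Polls are signals in standard Borel spaces. Their joint law with $m$ is arbitrary but unaffected by positions. Candidates may randomize using independent private devices. Let $\mathcal G$ be generated by all polls and devices of both candidates, so that realized paths are $\mathcal G$-measurable.

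An *$\epsilon$-equilibrium* is a profile from which no deviation gains more than $\epsilon$. The game of FGT is the quadratic case with $n=1$, $\phi>0$, and a uniform $m$ revealed by the poll.

## 3 Equilibrium analysis

I begin with the campaign from given platforms, and then let the platforms be chosen.

### 3.1 The Campaign: Inherited Platforms $x_1<x_2$

**Definition 1.** The *swing voter* is $c=(x_1+x_2)/2$. Let $v\in(0,c-x_1)$ minimize $\ell(c-x_1-v)+\gamma(v)$. A candidate's *moderation path* moves toward $c$ at constant speed, by a total distance $v$.

By (1), this is the swing voter's unique favorite path from $x_i$. In the quadratic case it ends at $(c+ax_i)/(1+a)$, which is the optimal adjustment of FGT with $c$ in place of $m$.

**Definition 2.** Polls *never rule out a close race* if, for every $\epsilon>0$, both $\mathbb P(c-\epsilon<m<c\mid\mathcal G)$ and $\mathbb P(c<m<c+\epsilon\mid\mathcal G)$ are almost surely positive.

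This holds, for instance, if $m$ has a positive density and polls report $m$ with independent Gaussian errors, however small.

**Proposition 1 (Polls are ignored).** *Let $\phi=0$, fix $x_1<x_2$, and suppose*

$$n>\frac{K}{\gamma(x_2-x_1-v)-\gamma(v)}.\tag{2}$$

*(i) Each candidate has a strategy that uses no polls and makes every voter strictly on his side of $c$ strictly prefer him, against every path of the opponent. These strategies form a Nash equilibrium, with payoffs $F(c)$ and $1-F(c)$, in which both candidates follow their moderation paths.*

*(ii) If polls never rule out a close race, both candidates follow their moderation paths almost surely in every Nash equilibrium.*

*Proof.* See Appendix A.2. ∎

Suppose polls place the median far to the right. Candidate 1 could chase it, but as long as he stays to the left of his rival, leaving the moderation path only loses him the swing voter. He could instead catch up with his rival. At that moment the two hold the same position, and he has the worse record. The rival then follows him one round behind and wins every vote. The trailing candidate's only hope is that the race is closer than it looks.

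Part (ii) covers mixed equilibria and every refinement of Nash equilibrium. Part (i) implies that even perfect private information about $m$ is worthless.

Condition (2) is conservative. In the quadratic case the exact requirement is as follows.

**Proposition 2 (Number of rounds).** *In the quadratic case, Proposition 1 holds with (2) replaced by*

$$2a(an+1)(x_2-x_1)>(1+a)\max\{c,1-c\}.\tag{3}$$

*If (3) fails, some candidate has no strategy with the guarantee in part (i).*

*Proof.* See Appendix A.3. ∎

For $a=1$ and platforms $0.45$ and $0.55$, five rounds suffice.

### 3.2 First Stage: Chosen Platforms

#### 3.2.1 No Organizational Cost

Proposition 1 needs the platforms to differ. If they are chosen and $\phi=0$, candidates may start together, and competition can then work perfectly.

Say that *news is symmetric* if $m=\frac12+\xi_1+\dots+\xi_{n+1}$, where:

- the $\xi_k$ are independent and symmetric, with $0$ in their supports, and $\sum_k\|\xi_k\|_\infty\le\frac12$;
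- the poll in round $k\le n$ publicly reveals $\xi_k$ and nothing else;
- the unobserved shock $\xi_{n+1}$ is atomless.

Write $m_k=\frac12+\xi_1+\dots+\xi_k$ and $N_k=an+n-k+1$.

**Proposition 3 (Dynamic median voter theorem).** *Consider the quadratic case with $\phi=0$ and symmetric news. For every $n$ a Nash equilibrium exists. In every Nash equilibrium, almost surely,*

$$x_i^0=\tfrac12,\qquad x_i^k=x_i^{k-1}+\frac{m_k-x_i^{k-1}}{N_k}\qquad(i=1,2).$$

*This rule maximizes the median voter's expected utility among all paths adapted to the polls.*

*Proof.* See Appendix A.4. ∎

#### 3.2.2 Positive Organizational Cost

Return to general preferences and polls. Define

$$\pi=\mathbb P(m<\mu\mid\mathcal G),\qquad \kappa=\mathbb P\big(\min\{\pi,1-\pi\}<2\phi\big).$$

Thus $\kappa$ is the probability that all the polls together nearly settle on which side of $\mu$ the median lies.

**Proposition 4 (A small cost freezes the campaign).** *Fix $\ell,\gamma,F$. There are numbers $\eta_n\to0$ and, for each $r>0$, numbers $b_r>0$ and $n_r$, with the following properties. For all $n\ge n_r$, all $\phi\in(0,\frac12)$ and all polls:*

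*(i) Each candidate can guarantee $\frac12-2\phi\kappa-\eta_n$. Hence a $(4\phi\kappa+2\eta_n)$-equilibrium exists.*

*(ii) For every $\epsilon\ge0$, every $\epsilon$-equilibrium satisfies*

$$\sum_{i=1,2}\Big[\mathbb P(i\text{ moves})+b_r\,\mathbb P(|x_i-\mu|\ge r)\Big]\le4\kappa+\frac{2(\eta_n+\epsilon)}{\phi}.\tag{4}$$

*In the quadratic case with a bounded density, $\eta_n=O(n^{-1/4})$.*

*Proof.* See Appendix A.5. ∎

Whenever the right side of (4) tends to zero, the winning policy converges in probability to the constant $\mu$. With $\epsilon=o(\phi)$, this happens in two leading cases:

- $\phi$ is fixed and $\pi$ always lies in $[2\phi,1-2\phi]$;
- $\pi$ has any fixed law on the open interval $(0,1)$, and $\phi\to0$ more slowly than $\eta_n$.

In both cases, part (i) supplies approximate equilibria of the required accuracy.

The reason is that a candidate can step slightly away from his rival at almost no electoral cost, and then stand still. Either he keeps his half of the electorate for free, or the rival comes to him and he wins for sure. Each candidate thus secures almost $\frac12$. Since there is only one office, almost nothing is left to spend on flip-flops.

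**Example.** Take the quadratic case. Let $\xi_1$ be uniform on $[-\frac18,\frac18]$, let $\xi_{n+1}$ be uniform on $[-\frac38,\frac38]$, and let the other shocks be zero. Then $\pi\in[\frac13,\frac23]$. At $\phi=0$, the equilibrium policy is $\frac12+\xi_1/(1+a)$ for every $n$. At any $\phi\in(0,\frac16]$, it converges to $\frac12$ as $n\to\infty$, along every sequence of $\epsilon_n$-equilibria with $\epsilon_n\to0$.

Bound (4) is uninformative under the poll of FGT, for which $\kappa=1$. There, subgame perfection gives the same conclusion.

**Proposition 5 (A perfectly revealing poll).** *Suppose $m$ is publicly revealed before round 1, $\phi\in(0,\frac12)$ and $n\ge n_r$. Every subgame-perfect equilibrium satisfies*

$$\sum_{i=1,2}\Big[\phi\,\mathbb P(i\text{ moves})+b_r\,\mathbb P(|x_i-\mu|\ge r)\Big]\le2\eta_n.$$

*Proof.* See Appendix A.6. ∎

I do not prove that exact equilibria exist on the continuum when $\phi>0$. However, the proofs of Propositions 4 and 5 apply unchanged on any finite grid of positions that contains the starting points used in Appendix A.5. With such a grid and finitely many poll results, the game is finite, so exact equilibria exist and obey (4).

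## 4 Several issues

Let policies and ideal points lie in a compact convex set $X\subset\mathbb R^d$ with nonempty interior and diameter at most $1$. Preferences are quadratic in the Euclidean norm, polls are public, $\phi=0$, and $x_1\ne x_2$ are inherited. No median voter is assumed to exist.

Candidate 1's *lead* $L(t)=u_t(\mathbf x_1)-u_t(\mathbf x_2)$ is an affine function of $t$. Give affine functions the supremum norm on $X$, and set

$$L_0(t)=\frac a{1+a}\big(|t-x_2|^2-|t-x_1|^2\big).$$

The initially indifferent voters lie on the hyperplane $H=\{L_0=0\}$.

Given all the polls, the candidates' expected payoffs are $\Phi(L)$ and $1-\Phi(L)$. Here $\Phi$ takes values in $[0,1]$ and is jointly measurable in $L$ and the polls.

**Definition 3.** The election is *regular* if there are constants $\rho\in(0,1]$ and $\lambda,M>0$ such that, for all poll results:

1. $\Phi(L)\ge\Phi(\tilde L)$ whenever $L\ge\tilde L$ on $X$, and $\Phi(sL)=\Phi(L)$ for $s>0$;
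2. on $\{\|L-L_0\|<\rho\}$, $\Phi$ is $C^2$, its first two derivatives have norm at most $M$, and $\Phi'(L)[1]\ge\lambda$.

For example, let $X$ be a ball. Let finitely many districts have random voter densities that are uniformly bounded away from zero and uniformly bounded in $C^2$. Let candidate 1's payoff be a $C^2$ function of his district vote shares, with positive partial derivatives. Such an election is regular for every $x_1\neq x_2$, with constants independent of $n$ (Lemma 5). This covers vote-share maximization and smooth probabilities of winning, with no symmetry or concavity assumption.

Let $\Phi_k$ be the conditional expectation of $\Phi$ given the polls available in round $k$. Its derivative is a positive linear functional on affine functions, so

$$\Phi_k'(L)[h]=\Phi_k'(L)[1]\;h(\zeta_k(L))\tag{5}$$

for a unique point $\zeta_k(L)$. This point lies in $X$, since otherwise some affine $h$ would be nonnegative on $X$ and negative at it.

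Call $\zeta_k=\zeta_k(L_0)$ the *mean swing voter*. Scale invariance gives $\Phi_k'(L_0)[L_0]=0$, so $\zeta_k\in H$. Under vote-share maximization, $\zeta_k$ is the barycenter of $H\cap X$ under the currently expected density.

**Proposition 6 (Equilibrium with several issues).** *Suppose the election is regular and $an+1\ge64M/(\lambda\rho^2)$. Then the campaign has a pure Nash equilibrium. In every Nash equilibrium, almost surely,*

$$x_i^k=x_i^{k-1}+\frac{\zeta_k-x_i^{k-1}}{N_k}\qquad(i=1,2;\ k=1,\dots,n).$$

*The final lead is $L_0$, so re-positioning changes no voter's choice.*

*Proof.* See Appendix A.7. ∎

Because every $\zeta_k$ lies in $H$, motion in the direction $x_2-x_1$ is the deterministic moderation of Section 3.1. In the orthogonal directions the candidates move together, following the news about swing voters. The result holds for every $a>0$. With enough rounds, even a slight dislike of flip-flops preserves the inherited division of the electorate.

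## A Proofs

### A.1 Useful Lemmas

The lemmas are stated for candidate 1. Their counterparts, with candidates or directions exchanged, hold by symmetry.

**Lemma 1 (Shadowing).** *Let $x_1<x_2$, and let $v\in[0,(x_2-x_1)/2)$ be any number satisfying (2). Put $\bar x^k=x_1+kv/n$. Candidate 1 has a strategy, using no polls, such that against every path one of the following holds:*

*(a) he follows $\bar{\mathbf x}$ throughout, and $x_2^n>\bar x^n$;*

*(b) every voter strictly prefers him.*

*He follows $\bar{\mathbf x}$ as long as the opponent has stayed strictly to the right of $x_1+v$.*

*Proof.* Set $\bar x^{n+1}=\bar x^n$, and let $\tau$ be the first $k\le n$ with $x_2^k\le\bar x^{k+1}$. Candidate 1 plays $\bar x^k$ in rounds $k\le\tau$, and $x_2^{k-1}$ in rounds $k>\tau$. If there is no such $\tau$, he follows $\bar{\mathbf x}$ and (a) holds.

Otherwise $\tau\ge1$ and $x_2^{\tau-1}>\bar x^\tau$. Put
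$$y=\max\{x_2^\tau,\bar x^\tau\}\le x_1+v,\qquad e=y-x_2^\tau\ge0.$$
If $e>0$, then $y$ lies between $x_2^{\tau-1}$ and $x_2^\tau$. Since $\gamma$ is superadditive, in either case
$$\gamma(n|x_2^\tau-x_2^{\tau-1}|)\ge\gamma(n|y-x_2^{\tau-1}|)+\gamma(ne).$$
Apply (1) to the path $(x_2^0,\dots,x_2^{\tau-1},y,\dots,y)$. It follows that candidate 2's penalty from rounds $1,\dots,\tau$ is at least $\gamma(x_2-x_1-v)+\gamma(ne)/n$.

Let $\Delta=|x_2^n-x_1^n|$, and suppose $\tau<n$. Candidate 1's step in round $\tau+1$ has length $e$ if $e>0$, and at most $v/n$ if $e=0$. His penalty through that round is thus at most $\gamma(v)+\gamma(ne)/n$. His remaining steps repeat those of candidate 2 in rounds $\tau+1,\dots,n-1$. Candidate 2's last step has length $\Delta$. Hence

$$\Gamma(\mathbf x_2)-\Gamma(\mathbf x_1)\ge\gamma(x_2-x_1-v)-\gamma(v)+\gamma(n\Delta)/n.$$

This also holds when $\tau=n$, since then $\Delta=e$ and $\Gamma(\mathbf x_1)=\gamma(v)$.

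For any voter, the two policy losses differ by at most $\ell'(1)\Delta\le\gamma(n\Delta)/n+K/n$. Condition (2) now gives (b). ∎

**Lemma 2 (Uniqueness).** *Let $\phi=0$. Consider reference paths $\bar{\mathbf x}_1,\bar{\mathbf x}_2$, possibly depending on the polls, and numbers $g_1^*+g_2^*=1$. Suppose each candidate $i$ has a strategy $\sigma_i$ that:*

- *follows $\bar{\mathbf x}_i$ as long as the opponent $j$ has followed $\bar{\mathbf x}_j$;*
- *earns at least $g_i^*$ against every strategy, and strictly more if $j$ leaves $\bar{\mathbf x}_j$ with positive probability.*

*Then $(\sigma_1,\sigma_2)$ is a Nash equilibrium, and every Nash equilibrium generates the reference paths almost surely.*

*Proof.* The game is constant-sum, so $(\sigma_1,\sigma_2)$ is a saddle point. Any equilibrium strategy of $j$ holds $\sigma_i$ to $g_i^*$, and therefore follows $\bar{\mathbf x}_j$ almost surely against $\sigma_i$. So, for almost all polls and devices, it answers each reference history with the reference move. This applies to both candidates, and induction on rounds concludes. ∎

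The next two lemmas concern the quadratic case in any dimension, including $X=[0,1]$. Write $q_z(t)=|t-z|^2$. Define the *targets* of a path by

$$z^0=x^0,\qquad z^k=x^{k-1}+N_k(x^k-x^{k-1}).$$

Since $N_k>1$, every target in $X$ is feasible. A target $z$ may also lie outside $X$. Its projection $p$ on $X$ satisfies

$$q_z\ge q_p+|z-p|^2\quad\text{on }X.\tag{6}$$

**Lemma 3 (Targets).** *Let $w_0=\frac a{1+a}$, and $w_k=\frac{an}{N_k(N_k-1)}$ for $k\ge1$. Then $\sum_{k=0}^nw_k=1$ and $w_1<\dots<w_n=\frac1{an+1}$. Moreover,*

$$-u_t(\mathbf x)=\sum_{k=0}^nw_k\,q_{z^k}(t).$$

*Proof.* Put $P_k=an/(an+n-k)$, so that $P_0=w_0$, $P_n=1$ and $P_k-P_{k-1}=w_k$. We have $w_kN_k=P_k$ and $w_kN_k^2=an+P_k$. Expanding squares gives

$$an|x^k-x^{k-1}|^2+P_k|t-x^k|^2=P_{k-1}|t-x^{k-1}|^2+w_k|t-z^k|^2.$$

Summing over $k$ proves the identity. ∎

**Lemma 4 (Imitating targets).** *Fix $0\le\tau<n$ and $c\in X$. Candidate 1 can play rounds $k>\tau$ so that, against every path,*

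$$\sum_{k>\tau}w_k\big(q_{z_2^k}-q_{z_1^k}\big)\ge-w_nq_c\quad\text{on }X.$$

*The inequality is strict at $c$ unless the opponent targets $c$ in all these rounds. Candidate 1 targets $c$ as long as the opponent does.*

*Proof.* Let $p_k$ be the projection of $z_2^k$ on $X$. Play $z_1^{\tau+1}=c$, and afterwards
$$z_1^{k+1}=c+\frac{w_k}{w_{k+1}}(p_k-c).$$
By convexity, $w_{k+1}q_{z_1^{k+1}}\le w_kq_{p_k}+(w_{k+1}-w_k)q_c$. Summing,

$$\sum_{k>\tau}w_kq_{z_1^k}\le\sum_{\tau<k<n}w_kq_{p_k}+w_nq_c,$$

and (6) gives the inequality. At $t=c$, the left side of this display equals $\sum_{\tau<k<n}\frac{w_k^2}{w_{k+1}}|p_k-c|^2$. This is strictly below $\sum_{k>\tau}w_k|z_2^k-c|^2$ unless the latter is zero. ∎

**Lemma 5.** *The district elections described after Definition 3 are regular.*

*Proof.* Count indifferent voters as split equally. Condition 1 is then immediate.

For condition 2, rescale $X$ to the unit ball. Near $L_0$ we have $\{L>0\}=\{t:e\cdot t>y_0\}$, where the unit vector $e$ and the number $y_0$ are smooth in $L$. Since $H$ contains the interior point $(x_1+x_2)/2$, $|y_0|$ stays bounded away from $1$. Choose an orthogonal matrix $O(e)$, locally smooth in $e$, with first column $e$. The vote share under a density $f$ is

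$$\int_{y_0}^1(1-y^2)^{\frac{d-1}2}\int_{u\in\mathbb R^{d-1},\,|u|\le1}f\Big(O(e)\big(y,\sqrt{1-y^2}\,u\big)\Big)\,du\,dy.$$

This is $C^2$ in $(e,y_0)$, with uniform bounds. Its derivative in the direction $h$ is $|\nabla L|^{-1}\int_{\{L=0\}\cap X}hf$, which is uniformly positive for $h=1$. These properties survive composition with the payoff function and conditional expectation. ∎

### A.2 Proof of Proposition 1

Let candidate 1 use Lemma 1 with the $v$ of Definition 1. He follows his moderation path as long as the opponent follows his own. Write $L(t)=u_t(\mathbf x_1)-u_t(\mathbf x_2)$. I claim that

$$L>0\text{ on }[0,c),\qquad\text{and }L(c)>0\text{ unless 2 follows his moderation path.}\tag{7}$$

In case (b) this is clear. In case (a), voter $c$ gets his favorite path from candidate 1, and the two moderation paths give him equal utility. So $L(c)\ge0$, with equality only if candidate 2 moderates. Since $x_1^n<x_2^n$ and $\ell(|\cdot|)$ is strictly convex, $L$ is strictly decreasing. This proves (7).

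Candidate 1 thus guarantees $F(c)$, and candidate 2 likewise guarantees $1-F(c)$. This proves (i).

Now suppose candidate 2 leaves his moderation path with positive probability. By (7) and continuity, for some $\epsilon>0$ the event $\{L>0\text{ on }[0,c+\epsilon]\}$ has positive probability. This event belongs to $\mathcal G$. By Definition 2, its intersection with $\{c<m<c+\epsilon\}$ also has positive probability. Candidate 1 therefore earns more than $F(c)$, and Lemma 2 gives (ii). ∎

### A.3 Proof of Proposition 2

By Lemma 3, moderation means targeting $c$ in every round $k\ge1$. Lemma 4 with $\tau=0$ gives

$$L(t)\ge2w_0(x_2-x_1)(c-t)-w_n(c-t)^2,$$

strictly at $c$ unless the opponent moderates. Under (3), this yields (7) and its counterpart for candidate 2. The rest of A.2 applies.

Suppose (3) fails, with $c\ge\frac12$ by symmetry, and suppose candidate 1 has the guarantee in (i). If candidate 2 always targets $c$, continuity requires
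$$0\le L(c)=-\sum_{k\ge1}w_k(z_1^k-c)^2.$$
So candidate 1 always targets $c$ against this path. Now let candidate 2 change only his last target, to $0$. Candidate 1 cannot react, and $L(0)=2w_0(x_2-x_1)c-w_nc^2\le0$. This is a contradiction. ∎

### A.4 Proof of Proposition 3

The stated path has targets $z^k=m_k=\mathbb E[m\mid\xi_1,\dots,\xi_k]$. By Lemma 3, it is optimal for the median voter.

*An auxiliary game.* Let $\rho_k=\sum_{j>k}\|\xi_j\|_\infty>0$. Almost surely $m\in I_k:=[m_k-\rho_k,m_k+\rho_k]\subset[0,1]$. For now, restrict targets to $z_i^k=m_k+\delta_i$ with $|\delta_i|\le\rho_k$.

Write the lead accumulated so far in the sum of Lemma 3 as $\alpha+\beta(t-m_k)$. Round $k$ changes the state $(\alpha,\beta)$ to

$$T_k=\big(\alpha+w_k(\delta_2^2-\delta_1^2),\ \beta+2w_k(\delta_1-\delta_2)\big).$$

Put $W_n(\alpha,\beta)=\mathbb E\operatorname{sgn}(\alpha+\beta\xi_{n+1})$. Recursively, let $V_k(\alpha,\beta)$ be the mixed value of the one-shot zero-sum game with payoff $W_k(T_k)$, and put

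$$W_{k-1}(\alpha,\beta)=\mathbb E\,V_k(\alpha+\beta\xi_k,\beta).$$

*Step 1: the values exist and are continuous.* Since $\xi_{n+1}$ is atomless, $W_n$ is continuous except at the origin. Reset its value there to $+1$ or $-1$. This gives an upper and a lower semicontinuous version of the last-round game.

I use the minimax theorem of Fan (1953) in the following form. Let a real function on a product of convex sets be affine in each variable and upper semicontinuous in the first, whose domain is compact Hausdorff. Then $\max\inf=\inf\max$.

The two versions therefore have values $V^+\ge V^-$. Candidate 1 has an optimal strategy in the first, and candidate 2 has one in the second. By compactness, $V^+$ is upper semicontinuous in the state and $V^-$ is lower semicontinuous.

Let $\nu$ be optimal for candidate 1 in the upper version, and fix $\delta_2$. Take $\delta_2^j\to\delta_2$ with $\delta_2^j\ne\delta_2$, and with $|\delta_2^j|<|\delta_2|$ if $\delta_2\ne0$. Against each $\delta_2^j$, at most one $\delta_1$ makes the new slope zero. Choose the sequence so that this $\delta_1$ is never an atom of $\nu$. Then the true payoff of $\nu$ against $\delta_2^j$ is at least $V^+$.

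If $T_n(\delta_1,\delta_2)\ne0$, the payoff at $(\delta_1,\delta_2^j)$ converges to the payoff at $(\delta_1,\delta_2)$. If $T_n(\delta_1,\delta_2)=0$, it equals

$$\mathbb E\operatorname{sgn}\big[(\xi_{n+1}-\delta_2^j)^2-(\xi_{n+1}-\delta_2)^2\big]\longrightarrow-\big|\mathbb E\operatorname{sgn}(\delta_2-\xi_{n+1})\big|\le0=W_n(0,0).$$

By dominated convergence, $\nu$ guarantees $V^+$ in the true game. Symmetrically, candidate 2 can hold the true payoff to $V^-$. Hence $V^+=V^-=V_n$, and $V_n$ is continuous.

All earlier rounds then have continuous payoffs on compact action sets, and so have continuous values. In each round, the optimal strategies (taken from the upper version when $k=n$) form a nonempty-valued correspondence with closed graph into a compact metric space. Such a correspondence has a Borel selection (Kuratowski and Ryll-Nardzewski, 1965).

*Step 2: signs.* Each $V_k$ and $W_k$ is even in $\beta$, odd and nondecreasing in $\alpha$, and positive for $\alpha>0$. This holds for $W_n$, because $\xi_{n+1}$ is symmetric with $0$ in its support.

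The properties pass from $W_k$ to $V_k$. Monotonicity is immediate, reflecting both actions gives evenness, and exchanging the players then gives oddness. For positivity, play $\delta_1=0$ and use compactness and the continuity of $W_k$ on $\{\alpha>0\}$.

They pass from $V_k$ to $W_{k-1}$ because

$$W_{k-1}(\alpha,\beta)=\tfrac12\,\mathbb E\big[V_k(|\beta\xi_k|+\alpha,\beta)-V_k(|\beta\xi_k|-\alpha,\beta)\big].$$

For $\alpha>0$ the integrand is nonnegative. It is positive on the event $|\beta\xi_k|<\alpha$, which has positive probability.

*Step 3: the actual game.* Candidate 1 computes the state after projecting each target of his opponent on $I_k$. Since $m\in I_k$, this can only understate his lead at $m$. He plays the selected optimal strategy in each round, except that at the origin he plays $\delta_1=0$. By Step 2, this is also optimal.

The values $W_k$ of the states reached after each round form a bounded submartingale. The state stays at the origin while candidate 2 targets $m_k$. At his first departure, $\alpha=w_k\delta_2^2>0$, so $W_k>0$.

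By optional stopping, candidate 1 wins with probability at least $\frac12$, and strictly more if a departure has positive probability. Lemma 2 concludes. ∎

### A.5 Proof of Proposition 4

Define $\delta_n$ by $\gamma(\delta_n)=2K/n$, and put

$$J_n=\lceil\delta_n^{-1/2}\rceil,\qquad h_n=2\delta_nJ_n,\qquad\eta_n=\frac1{J_n}+F(\mu+h_n)-\frac12.$$

Then $\delta_n$, $h_n$ and $\eta_n$ tend to $0$. In the quadratic case $\delta_n=\sqrt2/(a\sqrt n)$, which gives the stated rate.

Given $r$, choose $s\in(0,r/4)$ with $\ell(s)<\gamma(r/2-2s)$, and set

$$b_r=\min\big\{F(\mu+s/2)-\tfrac12,\ \tfrac12-F(\mu-s/2)\big\}>0.$$

Choose $n_r$ so that $h_n\le\min\{s/2,\,1-\mu\}$ for all $n\ge n_r$.

*The strategy.* Candidate 1 draws $x_1$ uniformly from the points $\mu+2j\delta_n$, $j=1,\dots,J_n$. If $|x_1-x_2|<\delta_n$, he never moves, and earns at least $0$. This event has probability at most $1/J_n$, and on it $|x_2-\mu|<r$.

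Otherwise he applies Lemma 1 with $v=0$. In case (b) he earns at least $1-\phi$. In case (a) he pays nothing, and he wins every voter at $x_1$ or on the side of $x_1$ away from $x_2$.

If $|x_2-\mu|\ge r$, then in case (a) he also wins every voter within $s$ of $x_1$. Indeed, $|x_2-x_1|\ge r/2$. So either the opponent ends more than $2s$ from $x_1$, or by (1) his penalty is at least $\gamma(r/2-2s)>\ell(s)$.

Let $A_0=[0,\mu]$ if $x_2>x_1$, and $A_0=[\mu,1]$ otherwise. In case (a), candidate 1 is thus strictly preferred by all voters in

$$A=\begin{cases}A_0\setminus[\mu,\mu+h_n]&\text{if }|x_2-\mu|<r,\\ A_0\cup[\mu-s/2,\mu+s/2]&\text{if }|x_2-\mu|\ge r.\end{cases}\tag{8}$$

*The guarantee.* Which case occurs is $\mathcal G$-measurable. So, when $|x_1-x_2|\ge\delta_n$, his conditional payoff is at least $\min\{\mathbb P(m\in A\mid\mathcal G),\,1-\phi\}$. For $p,\Delta\in[0,1]$,

$$\min\{p+\Delta,1-\phi\}\ge p+\phi\Delta-2\phi\,\mathbf 1_{\{p>1-2\phi\}}.$$

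Apply this with $p=\mathbb P(m\in A_0\mid\mathcal G)\in\{\pi,1-\pi\}$. In the second line of (8), take $\Delta=\mathbb P(m\in A\setminus A_0\mid\mathcal G)$. In the first line, take $\Delta=0$ and subtract the conditional probability of $[\mu,\mu+h_n]$.

The pair $(x_1,x_2)$ is independent of $m$ and the polls. Taking expectations shows that, against any strategy, candidate 1 earns at least

$$\tfrac12-2\phi\kappa-\eta_n+\phi\,b_r\,\mathbb P(|x_2-\mu|\ge r).\tag{9}$$

The same holds for candidate 2. Since $g_1+g_2\le1$ in every profile, (i) follows.

In an $\epsilon$-equilibrium, each payoff is at least the corresponding bound (9) minus $\epsilon$. Add the two inequalities, use $g_1+g_2=1-\phi\sum_i\mathbb P(i\text{ moves})$, and divide by $\phi$. This gives (4). ∎

### A.6 Proof of Proposition 5

Fix a subgame-perfect equilibrium and a revealed $m$. At any history, let $R_i$ be the largest utility that voter $m$ can get from a continuation of $i$'s path. It never increases along play. If $R_1>R_2$, candidate 1 can force a win, so his equilibrium payoff is at least $1-\phi$.

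*Claim 1. If $R_1>R_2$ and candidate 2 has already moved, candidate 1 wins almost surely.*

Use backward induction; the terminal case is trivial. If candidate 1 has also moved, forcing a win costs him nothing more, so he wins almost surely.

Suppose he has not moved. Almost every action he uses in the next round yields at least $1-\phi$. So he wins almost surely when he moves, and with probability at least $1-\phi$ when he stays. Let $p$ be the probability that he stays. If $p=0$ we are done, so let $p>0$. Candidate 2 wins with probability at most $\phi p$.

Let $R_1'$ be the value of $R_1$ after staying. If $R_1'\le R_2$, candidate 2 could follow his best path at no further cost and win with probability at least $p/2>\phi p$. Hence $R_1'>R_2$, and the induction hypothesis applies after candidate 1 stays.

*Claim 2. If $|x_1-x_2|\ge\delta_n$, $m$ lies in the set $A$ of (8), and nobody has moved, then candidate 1's payoff is $1$.*

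Again use backward induction. The strategy of Lemma 1 with $v=0$ makes $m$ strictly prefer candidate 1 against every path, which settles the terminal case.

At earlier histories that strategy stays put in the next round. So $R_1>R_2$ now, and also after candidate 1 stays, whatever his opponent does. If he stays, he wins almost surely, by Claim 1 or by induction. If he moves in equilibrium, he also wins almost surely, because his payoff is at least $1-\phi$.

Candidate 2 therefore never wins, and so does not pay to move. By induction, staying gives candidate 1 the payoff $1$.

Finally, let candidate 1 deviate to the first-stage lottery of A.5 and then resume equilibrium play. All continuation payoffs after the poll are nonnegative, so Claim 2 gives
$$g_1\ge\tfrac12-\eta_n+b_r\,\mathbb P(|x_2-\mu|\ge r).$$
Add the same bound for candidate 2 and use $g_1+g_2=1-\phi\sum_i\mathbb P(i\text{ moves})$. ∎

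### A.7 Proof of Proposition 6

Define $\Phi_k$ through regular conditional distributions, so that it inherits Definition 3. Put $\theta=\rho^2/16$. The hypothesis says $w_n\le\lambda\theta/(4M)$. Since $\lambda\le M$ and $\theta\le1$, it follows that $w_n\le\theta/4$ and $w_n\le\lambda/(4M)$.

*The strategy.* Let $p_k$ be the projection of $z_2^k$ on $X$. Starting from $L_0$, candidate 1 plays $z_1^k=\zeta_k(L_{k-1})$ and records

$$L_k=L_{k-1}+w_k\big(q_{p_k}-q_{z_1^k}\big),\qquad S_k=\sum_{j=1}^kw_j|p_j-z_1^j|^2.$$

Let $\tau$ be the first $k$ with $S_k\ge\theta$, or $n$ if there is none. If $\tau<n$, he then switches to the strategy of Lemma 4, with any fixed $c\in X$.

For $p,z\in X$ we have $\|q_p-q_z\|\le2|p-z|$. For $k\le\tau$ we have $S_k\le2\theta$, so the Cauchy–Schwarz inequality gives

$$\|L_k-L_0\|\le2\sqrt{S_k}\le\rho/\sqrt2.$$

Thus $L_k$ and $L_k-w_n$ both lie in the ball of Definition 3.

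*Gain before the switch.* For $k\le\tau$, the increment $h=L_k-L_{k-1}$ satisfies $h(z_1^k)=w_k|p_k-z_1^k|^2$ and $\|h\|\le2w_k|p_k-z_1^k|$. By (5) and Taylor's formula,

$$\Phi_k(L_k)-\Phi_k(L_{k-1})\ge(\lambda-2Mw_k)\,w_k|p_k-z_1^k|^2\ge\frac\lambda2(S_k-S_{k-1}).$$

The functions $L_{k-1},L_k$ and the event $\{k\le\tau\}$ are determined by the polls available in round $k$ and the independent devices. We may therefore replace $\Phi_k$ by $\Phi$ in expectation and sum over $k\le\tau$:

$$\mathbb E\,\Phi(L_\tau)\ge\mathbb E\,\Phi(L_0)+\frac\lambda2\,\mathbb E S_\tau.$$

*Loss after the switch.* Let $L$ be the true final lead. If $\tau<n$, then (6) and Lemma 4 give $L\ge L_\tau-w_n$ on $X$. In that case $S_\tau\ge\theta$, so

$$\Phi(L)\ge\Phi(L_\tau)-Mw_n\ge\Phi(L_\tau)-\frac\lambda4S_\tau.$$

If $\tau=n$, then $L\ge L_\tau$ by (6). Altogether,

$$\mathbb E\,\Phi(L)\ge\mathbb E\,\Phi(L_0)+\frac\lambda4\,\mathbb E S_\tau.$$

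*Strictness.* Candidate 1 thus guarantees $\mathbb E\Phi(L_0)$, and earns strictly more unless $S_\tau=0$ almost surely. In that remaining case, $\tau=n$ and $p_k=z_1^k=\zeta_k$ for every $k$. By (6),

$$L\ge L_0+\sum_{k=1}^nw_k|z_2^k-\zeta_k|^2.$$

By Definition 3, adding a positive constant to $L_0$ strictly raises $\Phi$. So he earns strictly more unless $z_2^k=\zeta_k$ for all $k$, almost surely.

Candidate 2 argues in the same way with $L\mapsto1-\Phi(-L)$, which yields the same points $\zeta_k$. Lemma 2 now applies to the paths with targets $\zeta_k$, and both strategies are pure. On these paths the two candidates' targets coincide in every round $k\ge1$, so Lemma 3 gives $L=L_0$. ∎
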